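# On the message count and mixing time of Trickle in multi-cell networks

Claude

*Autonomous unpublished manuscript*

**Abstract** The steady-state message count of the Trickle algorithm is well understood in a single cell, but for unsynchronized multi-cell networks one has had to rely on heuristics. We analyze the algorithm on arbitrary networks with symmetric links and instantaneous transmissions. We show that, without a listen-only period, a weighted distance between two coupled runs is a supermartingale. It follows that every such network reaches a unique steady state in polynomial time. The broadcasting probabilities are then given by a matrix scaling equation, up to an explicit error that involves the independence number. On large lossless grids with large range and uniform skews, the ratio of the message count to the approximation of Meyfroyt, Borst, Boxma and Denteneer converges to a limit $1+\mathcal O(k^{-1/2})$, where $k$ is the redundancy constant. With a listen-only period of any positive length, in contrast, some networks mix exponentially slowly, and approximating the message count for a given topology and given skews is PSPACE-hard.

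**Mathematics Subject Classification** 60K35 · 60J20 · 90B18

## 1 Introduction

Nodes in a wireless sensor network must keep repeating their information in order to detect inconsistencies, and every repetition costs energy. The Trickle algorithm [8] limits this traffic by letting a node skip its broadcast once it has heard $k$ consistent messages in its current interval. The algorithm has been standardized [7], and a basic question is how many messages it sends in a given network, and which nodes send them.

Meyfroyt, Borst, Boxma and Denteneer [10] studied a single cell of $n$ nodes, treating the broadcasting attempts as a Poisson process. They found a message count of order $\sqrt n$ without a listen-only period, with an explicit constant, and a bounded count with one. For grids they proposed an approximation by independent cells and tested it by simulation. They noted that it does not readily extend to heterogeneous networks, and left the influence of the topology open.

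Other multi-cell models are given by Kermajani, Gomez and Arshad [5] and by Coladon, Vučinić and Tourancheau [2]. These concern the standard listen-only period, treat the decisions of different nodes as independent, and come without error bounds. Synchronized stars are analyzed in [11]. We are not aware of earlier rigorous results on the steady state of a general unsynchronized network. The difficulty is that the dynamics are not monotone: an extra broadcast silences some nodes, which frees their neighbors to broadcast, and so on.

The goal of this paper is to analyze the algorithm on arbitrary topologies, with no Poisson or independence approximation. Our key contribution is that, without a listen-only period and with symmetric links, these cascades never grow in expectation when measured in the right distance. From this we derive a mixing bound for all such networks, a formula with an error bound for the load of the nodes, and a limit theorem for the grids of [10]. We then show that rapid mixing on all networks is lost under every timer distribution that improves on the order $\sqrt n$ in a single cell.

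The cancellation behind our contraction has a precursor in the work of Baccelli, Mathieu and Norros [1]. They couple two spatial birth-and-death processes in which points kill each other at a symmetric rate, and use the symmetry to balance the creation and removal of discrepancies. In Trickle, one broadcast affects all neighbors at once, a node survives $k-1$ receptions, and the timers are periodic and not memoryless. Our distance is designed to absorb these features.

### 1.1 Organization of the paper

Section 2 describes the algorithm and Sect. 3 lists the main results. In Sect. 4 we set up the model, and in Sect. 5 we prove the contraction and the mixing bound. Section 6 treats the message count in general networks and Sect. 7 treats grids. Section 8 concerns listen-only periods, and Sect. 9 concludes.

## 2 The Trickle algorithm

### 2.1 Algorithm description

As in [10], all nodes are up to date, all intervals have length 1, and transmissions are instantaneous. There are $N$ nodes. Node $v$ has a redundancy constant $k_v\ge1$ and a *skew* $s_v\in[0,1)$, and its intervals are $[s_v+j,s_v+j+1)$, $j\in\mathbb Z$. We put $K=\sum_vk_v$. We speak of *uniform skews* if the $s_v$ are independent and uniform on $[0,1)$.

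In place of the usual counter $c_v$ we keep track of the *budget* $b_v=(k_v-c_v)^+$. With listen-only parameter $\eta\in[0,1)$, node $v$ follows these rules.

1. At the start of an interval, it sets $b_v=k_v$ and draws a timer uniformly from $[\eta,1)$.
2. On receiving a message, it lowers $b_v$ by one, unless $b_v=0$.
3. When the timer expires, it broadcasts if and only if $b_v>0$.

The links are described by a symmetric matrix $Q=(q_{uv})$ with entries in $[0,1]$ and zero diagonal. To each expiry of $u$ we attach a *receiver set*, which contains each $v$ independently with probability $q_{uv}$. These nodes receive the message if $u$ broadcasts. All timers and receiver sets are independent. The network is *lossless* if $Q$ is the adjacency matrix of a graph.

A *run* is a trajectory of the algorithm from some initial state. The *message count* $\mu$ is the long-run expected number of broadcasts per unit of time.

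### 2.2 The multi-cell approximation

Consider a lossless $n\times n$ toroidal grid in which nodes at Euclidean distance at most $R$ are neighbors. Each node has $S\sim\pi R^2$ neighbors, and $k_v=k$. For $\eta=0$, the approximation of [10, Eq. (50)] reads

$$\mu\approx\frac{n^2}{S}\,\sqrt{2S}\;\frac{\Gamma[(k+1)/2]}{\Gamma[k/2]}.\tag{1}$$

Following [10], we write $\theta(k,n,R)$ for the ratio of the left side, averaged over uniform skews, to the right side. In the simulations of [10] this ratio was nearly constant in $R$ and moved towards 1 as $k$ increased.

## 3 Main results for multi-cell networks

We first list the results. Precise statements and proofs follow in Sects. 5–8.

Let $\eta=0$. For all $Q$, all redundancy constants and all skews, two coupled runs make the same broadcasts after time $T+1$, except with probability at most

$$K^{1/4}e^{-T/(68N)}.\tag{2}$$

Hence each node has a well-defined steady-state broadcasting probability $p_v$. For uniform skews we compare it with a solution $x\in(0,1]^N$ of

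$$x_v=\min\left\{1,\frac{k_v}{(Qx)_v}\right\}\quad\text{for all }v.\tag{3}$$

In a lossless network with independence number $\alpha$ and $k_v=k$, we obtain

$$\mathbb E\sum_v|p_v-x_v|\le6\,k^{1/4}\sqrt{\alpha N}.$$

For the grid we prove that

$$\lim_{R\to\infty,\ n/R\to\infty}\theta(k,n,R)\ \text{ exists and equals }\ 1+\mathcal O(k^{-1/2}).\tag{4}$$

For every $\eta>0$, we show that some networks with uniform skews remember their initial state for a time $e^{cN}$. Moreover, when the topology and the skews are the input, it is PSPACE-hard to distinguish $\mu\le N^\varepsilon$ from $\mu\ge N^{1-\varepsilon}$.

## 4 Modeling the broadcasting process

In Sects. 4–7 we assume $\eta=0$. Let $a_v(t)\in[0,1)$ be the *age* of the current interval of $v$ at time $t$. We call $v$ *pending* if its current timer has not yet expired, and define

$$r_v(t)=\frac{\mathbf 1\{v\text{ is pending at time }t\}}{1-a_v(t)},\qquad\lambda_v(t)=r_v(t)\,\mathbf 1\{b_v(t)>0\}.$$

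We use the filtration that contains the skews and the initial state, and reveals each timer and its receiver set at the moment of expiry. A pending timer is then uniform on the rest of its interval. So $r_v$ is the stochastic intensity of the expiries of $v$, $\lambda_v$ is that of its broadcasts, and $(Q\lambda)_v$ is that of its receptions. We have

$$\frac{d}{dt}r_v=r_v^2\ \text{ between jumps},\qquad r_v\in\{0\}\cup[1,\infty),\qquad\mathbb E\,r_v(t)=1,\tag{5}$$

where the expectation is over the current timer of $v$ alone.

Two runs are *coupled* if they use the same timers and receiver sets. We mark the quantities of the second run with a prime and put

$$W=\sum_vr_v\,|b_v-b_v'|,\qquad D=\lambda-\lambda',\qquad\Psi=(D^+)^{\mathsf T}QD^++(D^-)^{\mathsf T}QD^-.$$

Here $D^+$ and $D^-$ are the positive and negative parts of the vector $D$. Note that $\sum_v|D_v|$ is the intensity of broadcasts made in only one of the runs.

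We also allow the second run to be *adjusted*. This means that at locally finitely many times, and on the basis of the past, a budget $b'_v$ is replaced by another value in $\{0,\dots,k_v\}$. An adjustment at an expiry time is made just after the ordinary update. Changing $b'_v$ by $j$ at time $t$ has *cost* $|j|\,r_v(t)$, and $\Xi(t)$ denotes the total cost during $(0,t]$.

## 5 A contraction property

The main result of this section is the following theorem.

**Theorem 1** *Let $\eta=0$, and consider two coupled runs, of which the second may be adjusted. For all symmetric $Q$, all redundancy constants, all skews and all $t\ge0$,*

$$\mathbb E\,W(t)+\mathbb E\int_0^t\Psi(s)\,ds\le\mathbb E\,W(0)+\mathbb E\,\Xi(t).\tag{6}$$

*Without adjustments, $W$ is a supermartingale.*

*Proof* By (5), between jumps $W$ grows at rate

$$g=\sum_vr_v^2\,|b_v-b'_v|.$$

The start of an interval of $v$ does not change $W$, since $r_v=0$ just before it and $b_v=b'_v$ just after it.

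Let $J_u$ be the jump of $W$, before any adjustment, if the timer of $u$ expires now. We write $\mathbb E_*$ for the average over the receiver set. The term of $u$ itself disappears from $W$, and these terms contribute exactly $-g$ to $\sum_ur_u\mathbb E_*J_u$.

To find the effect on the other nodes, put

$$C=\{v:b_v>0,\ b'_v>0\},\quad P=\{v:b_v>0=b'_v\},\quad M=\{v:b'_v>0=b_v\}.$$

If $v$ belongs to the receiver set of $u$, then $|b_v-b'_v|$ changes as follows.

| | $v\in C$ | $v\in P$ | $v\in M$ |
|---|---|---|---|
| $u\in C$ | $0$ | $-1$ | $-1$ |
| $u\in P$ | at most $+1$ | $-1$ | $0$ |
| $u\in M$ | at most $+1$ | $0$ | $-1$ |

There is no change if $u$ or $v$ has budget zero in both runs. The entry for $(u,v)$ enters $\sum_ur_u\mathbb E_*J_u$ with weight $r_uq_{uv}r_v$, which is symmetric in $u$ and $v$. Each positive entry is therefore cancelled by the transposed entry. The vector $D^+$ equals $r$ on $P$ and vanishes elsewhere, and likewise $D^-$ on $M$. So the diagonal entries of the table contribute $-\Psi$, and

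$$g+\sum_ur_u\,\mathbb E_*J_u\le-\Psi.\tag{7}$$

An adjustment raises $W$ by at most its cost. Stop the process when some $r_v$ first reaches $m$. All rates and jumps are then bounded, so (7) gives (6) for the stopped process. Every timer is smaller than 1, so these stopping times tend to infinity with $m$, and Fatou's lemma gives (6). The same argument with conditional expectations gives the last assertion. □

**Theorem 2** *Let $\eta=0$. Start two runs at time 0 in arbitrary states, and let them share the timers and receiver sets of all intervals that begin after time 0. For every integer $T\ge0$, the probability that their broadcasts differ at some time after $T+1$ is at most (2).*

*Proof* The runs are coupled from time 1 onwards, and $\mathbb E\,W(1)\le K$ by (5). If $W=0$, all pending nodes have equal budgets, and the runs make the same broadcasts forever. Otherwise $W\ge1$.

Suppose $W>0$ and put $\Lambda=\sum_ur_u$. By (7) and (5), we have $\sum_ur_u\mathbb E_*J_u^-\ge g\ge W$. The Cauchy–Schwarz inequality gives

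$$\sum_ur_u\,\mathbb E_*\big[(J_u^-)^2\big]\ge W^2/\Lambda.$$

For $j\ge-W$,

$$\sqrt{W+j}\le\sqrt W+\frac{j}{2\sqrt W}-\frac{(j^-)^2}{8W^{3/2}}.$$

Together with (7), this shows that the drift of $\sqrt W$ is at most $-\sqrt W/(8\Lambda)$. Put

$$Y(t)=\frac1{16N}\int_1^t\mathbf 1\{\Lambda(s)\le2N\}\,ds.$$

Stopping as before, we obtain $\mathbb E\big[\sqrt{W(t)}\,e^{Y(t)}\big]\le\sqrt K$ for $t\ge1$.

For $s\ge1$ we have $\mathbb E\,\Lambda(s)=N$, so $\mathbb P[\Lambda(s)\le2N]\ge\frac12$. For fixed $s\in[0,1)$, the variables $\Lambda(s+1),\dots,\Lambda(s+T)$ depend on disjoint sets of timers and are independent. Jensen's inequality, applied to the integral over $s$, yields

$$\mathbb E\,e^{-Y(T+1)}\le\left(\frac{1+e^{-1/(16N)}}2\right)^T\le e^{-T/(34N)}.$$

Finally, at time $T+1$,

$$\mathbb P[W>0]\le\mathbb E\,W^{1/4}\le\left(\mathbb E\big[\sqrt W e^Y\big]\;\mathbb E\,e^{-Y}\right)^{1/2}\le K^{1/4}e^{-T/(68N)}.\qquad\square$$

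Theorem 2 lets us construct the steady state by coupling from the past. Draw timers and receiver sets for all intervals on the real line, and start a run at time $-T$ from each of the finitely many budget vectors. With probability tending to 1, these runs agree after any fixed time, and on this event all runs started earlier agree with them too. Their common limit is the *steady state*. It is a function of the skews and of the past expiries and receiver sets, and every run merges with it.

We write $p_v$ for the probability that $v$ broadcasts in a given interval in steady state, given the skews. Thus $\mu=\sum_vp_v$. The construction commutes with time shifts. For uniform skews, with the skews included in the randomness, the steady state is therefore stationary in continuous time.

*Remark 1* Every interval of a node contains a broadcast by that node or by another one, so $\mu\ge1$. A unit of time contains at most $2N$ broadcasts. For $\eta=0$ and rational data, averaging independent simulations of length $\mathcal O(N\log(K/\varepsilon))$ therefore estimates $\mu$ within a factor $1\pm\varepsilon$, with high probability and in time polynomial in the input size and $1/\varepsilon$.

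## 6 Broadcasting probabilities and message count

Equation (3) always has a solution. Indeed, it is the first-order condition for a maximizer of

$$\sum_vk_v\log x_v-\tfrac12x^{\mathsf T}Qx,\qquad x\in(0,1]^N.$$

This function is concave in the variables $\log x_v$. If all $x_v<1$, then (3) says that the matrix $(x_uq_{uv}x_v)$ has row sums $k_v$. This is a symmetric version of Sinkhorn's matrix scaling problem [13].

**Theorem 3** *Let $\eta=0$, let the skews be uniform, and let $x$ solve (3). Fix $q\in(0,1]$, and let $\alpha$ be the independence number of the graph whose edges are the pairs with $q_{uv}\ge q$. Put*

$$B=6\left(\frac\alpha q\sum_v\sqrt{k_v}\right)^{1/2}.$$

*In steady state, the expected number of expiries per unit of time at which Trickle deviates from the rule "node $v$ broadcasts if and only if its timer is smaller than $x_v$" is at most $B$. In particular, $\mathbb E\sum_v|p_v-x_v|\le B$.*

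In preparation for the proof, we record how a quadratic form such as $\Psi$ controls a sum.

**Lemma 1** *If $0\le y_v\le1/\delta$ for all $v$, then $\sum_vy_v\le\alpha/\delta+\sqrt{\alpha\,y^{\mathsf T}Qy/q}$.*

*Proof* The Motzkin–Straus theorem [12] states that $(\sum_vy_v)^2\le\alpha\,y^{\mathsf T}(I+A)y$ for $y\ge0$, where $A$ is the adjacency matrix of a graph with independence number $\alpha$. Here $A\le Q/q$ entrywise and $y^{\mathsf T}y\le\delta^{-1}\sum_vy_v$. Solving the resulting quadratic inequality gives the claim. □

Since $r_v\le1/\delta$ when $a_v\le1-\delta$, we can apply Lemma 1 to the restrictions of $D^+$ and $D^-$ to these nodes. This gives

$$\sum_{v:\,a_v\le1-\delta}|D_v|\le\frac{2\alpha}\delta+\sqrt{\frac{2\alpha\Psi}q}.\tag{8}$$

*Proof of Theorem 3* We realize the threshold rule as an adjusted run. While $a_v<x_v$, we raise $b'_v$ to 1 whenever a reception has lowered it to 0. If $x_v<1$, we set $b'_v=0$ at age $x_v$. In this run, $v$ broadcasts exactly when its timer is smaller than $x_v$.

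Fix an interval of $v$, and let $H$ be the number of messages that $v$ receives in the adjusted run before age $x_v$. The broadcasts of each other node $u$ form a stationary process of rate $x_u$, and at most two of them fall in this window. Given $s_v$, the variable $H$ is thus a sum of independent terms with values in $\{0,1,2\}$. By (3),

$$\mathbb E H=x_v(Qx)_v\le k_v,\qquad\operatorname{Var}H\le2\,\mathbb EH\le2k_v,$$

and $\mathbb EH=k_v$ if $x_v<1$.

If $x_v<1$, the adjustments in this interval have total size $k_v-H$ when $H<k_v$, and $H-k_v+2$ otherwise. If $x_v=1$, their total size is $(H-k_v+1)^+$. In all cases it is at most $|H-\mathbb EH|+2$.

The times and sizes of these adjustments do not depend on the timer of $v$. By (5), their expected cost equals their expected size, which is at most $\sqrt{2k_v}+2\le4\sqrt{k_v}$.

Now apply Theorem 1 to the steady state and the adjusted run, which are jointly stationary. We have $\mathbb E\,W(0)\le K$. Dividing (6) by $t$ and letting $t\to\infty$, we find

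$$\mathbb E\,\Psi\le4\sum_v\sqrt{k_v}.\tag{9}$$

The nodes with $a_v>1-\delta$ contribute at most $N\delta$ to $\mathbb E\sum_v|D_v|$, again by (5). Taking $\delta=\sqrt{\alpha/N}$ in (8) and using Jensen's inequality gives

$$\mathbb E\sum_v|D_v|\le3\sqrt{\alpha N}+\left(\frac{8\alpha}q\sum_v\sqrt{k_v}\right)^{1/2}\le B.$$

This is the first assertion. The second follows because, for any values of the skews, $v$ broadcasts with probability $x_v$ in the adjusted run. □

*Remark 2* The proof also covers arbitrary fixed skews, if expectations are averaged over one unit of time. Let $I_v$ be the arc $[s_v,s_v+x_v)$ modulo 1. Then $\mathbb EH=h_v(x):=\sum_uq_{uv}|I_u\cap I_v|$. Equation (3) is replaced by the condition $h_v(x)\le k_v$, with equality if $x_v<1$. A solution exists by Brouwer's theorem, applied to the map $x_v\mapsto x_v+k_v-h_v(x)$ truncated to $[0,1]$.

### 6.1 Discussion of results

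Consider a lossless network with $k_v=k$ and maximum degree $d_{\max}\ge k$, and put $X=\sum_vx_v$. At least half of the nodes satisfy $(Qx)_v\le2d_{\max}X/N$, so (3) implies $X\ge\frac N2\sqrt{k/d_{\max}}$. The relative error in Theorem 3 is therefore

$$\frac BX\le12\,k^{-1/4}\sqrt{\frac{\alpha\,d_{\max}}N}.$$

For nodes in the plane with a common range, every closed neighborhood contains at most five nodes of an independent set. Hence $\alpha\le5N/d_{\min}$, where $d_{\min}$ is the minimum degree. The relative error then tends to zero as $k\to\infty$, uniformly over all placements with $d_{\max}\ge k$ and bounded $d_{\max}/d_{\min}$. In this regime, (3) supplies the formula for heterogeneous networks whose absence is noted in [10, Remark 4].

Some dependence on the topology is unavoidable. On the complete bipartite graph with $d$ nodes on each side and $d\gg k$, one solution of (3) is $\sqrt{k/d}$ everywhere. Another is $1$ on one side and $k/d$ on the other. They differ by order $\sqrt{\alpha N}$, and Theorem 3 applies to both.

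Equation (3) can also be read as a design rule. If $k_v=\beta^2\sum_uq_{uv}$ for some $\beta\le1$, then $x_v=\beta$ is a solution. For $\eta=0$, redundancy constants proportional to the degree thus balance the load up to the error $B$. A rule of this kind was proposed heuristically in [2] for $\eta=\frac12$.

## 7 Grid networks

**Theorem 4** *Consider the lossless grid of Sect. 2.2 with $\eta=0$, uniform skews and fixed $k$. There is a constant $c_k$ such that*

$$\frac{\sqrt S}{n^2}\,\mathbb E\mu\to c_k\qquad\text{as }R\to\infty\text{ and }n/R\to\infty.$$

*It satisfies $\sqrt{k/2}\le c_k\le2\sqrt k$, and $|c_k-\sqrt k|$ is bounded by an absolute constant.*

Since $\sqrt2\,\Gamma[(k+1)/2]/\Gamma[k/2]=\sqrt k\,(1+\mathcal O(1/k))$, this implies (4). The proof uses two lemmas. The first holds for every network, and shows that an averaged form of (3) is nearly exact when $\mathbb E\,p_v$ is small.

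**Lemma 2** *Let $\eta=0$, let the skews be uniform, and put $\bar p_v=\mathbb E\,p_v=\mathbb E\,\lambda_v$. In steady state,*

$$\mathbb E\big[\lambda_v\mathbf 1\{a_v>1-\delta\}\big]\le\delta\bar p_v,\qquad k_v(1-\bar p_v)\le\mathbb E\big[\lambda_v(Q\lambda)_v\big]\le k_v.$$

*Proof* Fix the skews and an interval of $v$. Let $\hat b(a)$ be the budget of $v$ at age $a$ when its timer in this interval is deleted. This process is independent of that timer, and agrees with $b_v$ while $v$ is pending. By (5), the mean of $\lambda_v$ at age $a$ is $f(a)=\mathbb P[\hat b(a)>0]$. The function $f$ is nonincreasing and has integral $p_v$. So its integral over $(1-\delta,1)$ is at most $\delta p_v$, and $f(1-)\le p_v$.

Next, $(Q\lambda)_v$ is the intensity of receptions. The integral of $\lambda_v(Q\lambda)_v$ over the interval therefore has the same mean as the sum of $r_v$ over the times at which $b_v$ decreases. By (5), this mean is the expected number of decrements of $\hat b$. That number is $k_v-\mathbb E\,\hat b(1-)$, which lies in $[k_v(1-p_v),k_v]$. Averaging over the skews and using stationarity completes the proof. □

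The second lemma concerns the *fresh run*, which starts at time 0 with all budgets equal to zero. From here on $N=n^2$, and limits are taken as in Theorem 4.

**Lemma 3** *Fix $\tau>0$. The expected number of broadcasts per unit of time in the fresh run, averaged over $[0,\tau/\sqrt S]$, is $(m(\tau)+o(1))N/\sqrt S$. Here $m(\tau)$ depends only on $\tau$ and $k$, and*

$$m(\tau)\left(\frac1\tau+\frac{m(\tau)}k\right)\ge\frac12.$$

*Proof* See Appendix. □

*Proof of Theorem 4* Put $p=\mathbb E\mu/N$, which equals $\bar p_v$ for every $v$, and put $\delta=S^{-1/4}$. Discs of radius $R/2$ around the nodes of an independent set are disjoint, so $\alpha\le(4+o(1))N/S$. In particular, $\alpha/\delta=o(N/\sqrt S)$.

**Step 1: the upper bound.** Apply Lemma 1 to $y_v=\lambda_v\mathbf 1\{a_v\le1-\delta\}$. By Lemma 2,

$$(1-\delta)Np\le\alpha/\delta+\sqrt{\alpha kN},\qquad\text{so}\qquad p\le(2+o(1))\sqrt{k/S}.\tag{10}$$

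**Step 2: existence of the limit.** Couple the steady state with the fresh run on $[0,T]$, where $T=\tau/\sqrt S$. Since $W(0)\le k\sum_v\lambda_v(0)$, Theorem 1 gives $\mathbb E\int_0^T\Psi\,ds\le kNp$.

For large $S$, a node with $a_v>1-\delta$ during $[0,T]$ began its interval before time 0, so that $|D_v|=\lambda_v$. By (8), Lemma 2 and Jensen's inequality,

$$\frac1T\int_0^T\mathbb E\sum_v|D_v|\,ds\le\delta Np+\frac{2\alpha}\delta+\sqrt{\frac{2\alpha kNp}T}.$$

We divide by $N/\sqrt S$ and use (10) and Lemma 3 to find

$$\limsup\big|p\sqrt S-m(\tau)\big|\le4k^{3/4}\tau^{-1/2}.$$

As $\tau$ is arbitrary, $p\sqrt S$ has a limit $c_k$, and $m(\tau)\to c_k$ as $\tau\to\infty$. Lemma 3 gives $c_k^2\ge k/2$, and (10) gives $c_k\le2\sqrt k$.

**Step 3: the value of the limit.** In this step, the constants in $\mathcal O(\cdot)$ are absolute, and $S$ is large in terms of $k$. The constant vector with entries $x=\sqrt{k/S}$ solves (3), and $p\le3x$. Couple the steady state with the adjusted run of Theorem 3. Its intensities are $z_v=r_v\mathbf 1\{a_v<x\}$, so $D=\lambda-z$ and

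$$\lambda^{\mathsf T}Q\lambda=2\lambda^{\mathsf T}Qz-z^{\mathsf T}Qz+D^{\mathsf T}QD.\tag{11}$$

The left side has mean $Nk+o(N)$ by Lemma 2. The $z_v$ are independent, with mean $x$ and second moment $-\log(1-x)\le2x$. Hence $\mathbb E\,z^{\mathsf T}Qz=NSx^2=Nk$.

The variable $(Qz)_v$ is independent of $r_v$, with mean $Sx$ and variance at most $2Sx$. By the Cauchy–Schwarz inequality with weight $r_v$,

$$\mathbb E\big[\lambda_v\,|(Qz)_v-Sx|\big]\le\sqrt{p\cdot2Sx}\le\sqrt{6k}.\tag{12}$$

Thus $\mathbb E\,\lambda^{\mathsf T}Qz=NSxp+\mathcal O(N\sqrt k)$.

It remains to bound $D^{\mathsf T}QD=\Psi-2(D^+)^{\mathsf T}QD^-$. By (9), $\mathbb E\Psi\le4N\sqrt k$. Write $D^+=y+\tilde y$, where $y$ is the part on the nodes with $a_v\le1-\delta$. We have $D^-\le z$ and $\tilde y_v\le\lambda_v\mathbf 1\{a_v>1-\delta\}$. So Lemma 2 and (12) give

$$\mathbb E\,\tilde y^{\mathsf T}QD^-\le N\delta pSx+N\sqrt{6k}=\mathcal O(N\sqrt k).$$

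For $y$, partition the torus into rectangles with sides between $R/4$ and $R/2$. Each rectangle is a clique and has edges to at most $C_0$ rectangles, itself included, where $C_0$ is absolute. Write $y(U)$ for the sum of $y$ over a rectangle $U$. The entries of $y$ and $D^-$ are at most $1/\delta$, so

$$2y^{\mathsf T}QD^-\le C_0\sum_U\big(y(U)^2+D^-(U)^2\big)\le C_0\Big(\Psi+\delta^{-1}\sum_v|D_v|\Big).$$

The last term in the bracket has mean at most $4Nx/\delta=o(N)$. Hence $\mathbb E\,D^{\mathsf T}QD=\mathcal O(N\sqrt k)$.

Taking expectations in (11) now gives $Sxp=k+\mathcal O(\sqrt k)$. Since $Sxp=\sqrt k\cdot p\sqrt S$, we conclude that $c_k=\sqrt k+\mathcal O(1)$. □

## 8 The effect of a listen-only period

Throughout this section all nodes have the same fixed redundancy constant $k$.

### 8.1 Scalability and mixing

The listen-only period was introduced in [8] to remove the growth of order $\sqrt n$ in a single cell. One may ask whether some other timer distribution $F$ on $[0,1)$ achieves this while retaining Theorem 2. We show that none does. The mechanism is the one behind the slow mixing of the hard-core model on bipartite graphs [3].

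**Theorem 5** *Let the timers have distribution function $F$, and let the skews be uniform.*

*(a) If the expected message count of a lossless single cell of $n$ nodes is $o(\sqrt n)$, then $F(t)=o(t)$ as $t\downarrow0$.*

*(b) Suppose $F(t)=o(t)$, as is the case for every $\eta>0$. Then there are $d,c>0$ such that the following holds for large $n$. Take two sets $U$ and $U'$ of $n$ nodes each, with $q_{uv}=d/n$ between the sets and $q_{uv}=0$ within them. Start with budgets $k$ in $U$ and $0$ in $U'$. With probability at least $1-e^{-cn}$, each slot $[j,j+1)$ with $0\le j<e^{cn}$ contains at least $n/2$ broadcasts in $U$ and at most $n/8$ in $U'$.*

By symmetry, the opposite initial state has the opposite outcome. The mixing time in (b) is therefore exponential in $n$.

*Proof* (a) Suppose that $F(t)\ge\gamma t$ along a sequence $t\downarrow0$, with $\gamma>0$, and take $n=\lceil t^{-2}\rceil$. In a given window of length $2t$, each node both starts an interval and reaches its timer with probability at least $\gamma t^2$. If some node does so, the window contains a broadcast. The expected message count is then at least $(1-e^{-\gamma})/(2t)$, which is of order $\sqrt n$.

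(b) Put $m=\lfloor n/(8d)\rfloor$. We draw the receiver sets for $U'$ in advance, one for the $i$th broadcast of $U'$ in slot $j$, for all $i$ and $j$. This does not change the law of the run.

Call an interval of $u\in U$, and its expiry, *clear* if $u$ lies in none of the first $m$ receiver sets of the two slots that the interval meets. This has probability at least $1-2md/n\ge\frac34$, independently of the timers and skews, and independently for different nodes. Call an expiry of $v\in U'$ *exposed* if its interval began at a time $\ge0$ and $v$ lies in the receiver sets of fewer than $k$ clear expiries between that start and the expiry. Let $Z_j$ be the number of exposed expiries in slot $j$.

As long as all $Z_j\le m$, induction over the expiries in order of time shows that every clear expiry is a broadcast and every broadcast in $U'$ is exposed. The number of clear expiries in a slot is a sum of $n$ independent terms in $\{0,1,2\}$, with mean at least $3n/4$. By Hoeffding's inequality [4], it is at least $n/2$ except with exponentially small probability. It remains to show that $\mathbb P[Z_j>m]$ is exponentially small.

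In a window of length $t<1$, a node of $U$ has at most two expiries, and on average at least $3t/4$ clear ones. So it has a clear expiry that reaches a given $v$ with probability at least $3dt/(8n)$. For a binomial variable $X$ we have $\mathbb P[X<k]\le2^k\,\mathbb E\,2^{-X}\le2^ke^{-\mathbb EX/2}$. Therefore

$$\mathbb E Z_j\le2^kn\int e^{-dt/6}\,dF(t).$$

Since $F(t)=o(t)$, the integral is $o(1/d)$. Fix $d\ge1$ such that $\mathbb EZ_j\le m/2$ for large $n$.

Condition on the skews, timers and clear intervals of all nodes in $U$. Then $Z_j$ is a sum of $n$ independent terms in $\{0,1,2\}$, and Hoeffding's inequality applies. Changing the data of one node of $U$ affects at most six expiries in $[j-1,j+1)$, counting old and new ones. It thus changes the conditional mean by at most $2n\cdot6d/n=12d$. By the bounded differences inequality [9], that mean exceeds its expectation by $m/4$ only with exponentially small probability. A union bound over the slots completes the proof. □

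### 8.2 The complexity of the message count

Our last result should be compared with Remark 1.

**Theorem 6** *Fix $k\ge1$, $\eta\in(0,1)$ and $\varepsilon\in(0,\frac12)$. Given a lossless network with rational skews, it is PSPACE-hard to distinguish the case that $\mu\le N^\varepsilon$ for every initial state from the case that $\mu\ge N^{1-\varepsilon}$ for every initial state.*

*Proof* We start with a standard reduction. From a polynomial-space machine and an input, one constructs in polynomial time a circuit $\Phi:\{0,1\}^h\to\{0,1\}^h$ with the following property. For every $y$ and every $j\ge2^h$, the first bit of $\Phi^j(y)$ is the answer of the machine. To do so, let $y$ consist of an answer bit, a configuration, and a cyclic counter whose period exceeds the running time. Whenever the counter is zero, $\Phi$ records whether the configuration accepts and restarts the machine.

**The network.** Choose an integer $\ell$ such that $w=1/\ell<\min(\eta,1-\eta)/3$. Arrange NOR gates in a cycle of $L$ layers, with $L$ a multiple of $\ell$. Each gate reads from the two preceding layers, and one trip around the cycle applies $\Phi$ to the values in layer 0. This takes polynomial size: place the gates of $\Phi$ three layers apart, and note that an even number of one-input gates can carry a value over any distance of at least two layers.

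Let $G\ge\max(h,L)$ be the number of gates, which we may assume to be large. Add $G^a$ one-input *output gates* in layer 1 that read the answer bit, where $a$ is a constant integer.

Replace every gate by $k$ disjoint cliques of $G^2$ nodes. Give the nodes in layer $i$ the skew $iw$ modulo 1. Join every node of a gate to every node of its inputs. Then $N=kG^2(G+G^a)$.

**Regular intervals.** Call an interval of a clique *regular* if at least $k$ of its timers lie in $[\eta,\eta+w/2]$. This fails with probability at most $e^{-cG^2}$, for some $c=c(k,\eta)>0$. All pending nodes of a clique have the same budget. In a regular interval starting at $s$, the clique therefore broadcasts only during $[s+\eta,s+\eta+w/2]$.

Suppose that all intervals in some long period are regular, and consider a clique whose interval starts at $s$. During this interval it hears its inputs only in

$$[s+\eta-2w,\ s+\eta-w/2]\subset(s,s+\eta).$$

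It hears the gates that it feeds only in

$$[s+\eta+w,\ s+\eta+5w/2]\subset(s+\eta+w/2,\ s+1),$$

which is too late to matter. So it sends $(k-H)^+$ messages, where $H$ is the number of messages from its inputs.

The $k$ cliques of a gate hear the same inputs, so each gate sends a multiple of $k$ messages. Consequently, a gate sends something if and only if all its inputs were silent. The network thus iterates $\Phi$, taking at most $L$ units of time per iteration.

**The gap.** Consider any sufficiently late time. For large $G$, with probability at least $1-1/N$, all intervals within $2^{h+2}L$ units of that time are regular. On this event the answer bit is correct, whatever the initial state was.

If the answer is 1, the output gates are silent, and $\mu\le k^2G+1$. If it is 0, they all broadcast, and $\mu\ge G^a/2$. For $a$ large in terms of $\varepsilon$, these bounds are at most $N^\varepsilon$ and at least $N^{1-\varepsilon}$, respectively. □

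## 9 Conclusion

We showed that Trickle without a listen-only period is a contraction on every network with symmetric links. This gave a unique steady state, a polynomial mixing time, and a matrix scaling formula for the load with an explicit error bound. For lossless grids with uniform skews, it established asymptotic forms of two observations in [10]: the ratio $\theta(k,n,R)$ settles as the range grows, and its limit tends to 1 with $k$.

We also showed that any timer distribution with a single-cell count of $o(\sqrt n)$ mixes exponentially slowly on some network. With a listen-only period, no polynomial-time method can approximate the message count for all topologies and skews, unless $\mathrm P=\mathrm{PSPACE}$.

Several questions remain. We have not determined the constants $c_k$, and our bounds do not confirm the factor 1.2 observed in [10] for small $k$. The networks of Sect. 8 are not geometric, so the message count on planar grids with $\eta>0$, including the standard value $\eta=\frac12$, is not settled here.

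## Appendix: Proof of Lemma 3

Let $T=\tau/\sqrt S<1$. Call a node a *candidate* if it starts an interval at a time $s\ge0$ and the timer of that interval expires at a time $t\le T$. Each node is independently a candidate with probability $\tau^2/(2S)$. In the fresh run, only candidates broadcast during $[0,T]$. A candidate does so if and only if fewer than $k$ of its neighbors broadcast during $(s,t)$.

Divide distances by $R$ and multiply times by $\sqrt S$. Since $R^2/S\to1/\pi$ and $n/R\to\infty$, the candidates near a given node converge to a Poisson process of intensity $1/\pi$ on $\mathbb R^2\times\{0<s<t<\tau\}$.

We now use the usual locality argument for random greedy algorithms (see [6]). The decision of a candidate depends only on the candidates that can be reached from it by a chain of neighbors with decreasing expiry times. The expected number of such chains with $j$ steps is at most

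$$\frac{S^j}{j!}\left(\frac{\tau^2}{2S}\right)^j=\frac{(\tau^2/2)^j}{j!},$$

and the same bound holds for the Poisson process. In particular, the decisions are well defined there.

If there is no chain with $j$ steps, the decision is determined by the candidates within distance $j$. Almost surely, the Poisson process has no equal times and no distances exactly equal to 1. The decision is then unchanged by small perturbations of the points. Letting first $R\to\infty$ and then $j\to\infty$, we see that the probability that a given node broadcasts during $[0,T]$ is

$$\frac1S\left(\iint_{0<s<t<\tau}\varphi(s,t)\,ds\,dt+o(1)\right).$$

Here $\varphi(s,t)$ is the probability that the Poisson system has fewer than $k$ broadcasts in the unit disc during $(s,t)$. This proves the first assertion, with $m(\tau)=\tau^{-1}\iint\varphi$.

Let $\nu(t)$ be the expected number of broadcasts in the unit disc up to time $t$. Mecke's formula for Poisson processes gives $\nu(\tau)=\iint\varphi=\tau m(\tau)$. By Markov's inequality, $\varphi(s,t)\ge1-(\nu(t)-\nu(s))/k$. Moreover,

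$$\int_0^{\tau-u}\big(\nu(s+u)-\nu(s)\big)\,ds\le u\,\nu(\tau).$$

Substituting $t=s+u$, we obtain

$$m(\tau)\ge\int_0^\tau\left(1-\frac u\tau-\frac{u\,m(\tau)}k\right)^+du=\frac12\left(\frac1\tau+\frac{m(\tau)}k\right)^{-1}.\qquad\square$$
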